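# The Best Dictionary for Moment-Based Change-Point Detection and Sharp Lower Bounds on Its Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized stochastic approximation builds a change detector from the means and covariances of $s$ features, and leaves open which features are best. That question is answered here for independent observations from two mutually absolutely continuous laws with log-likelihood ratio $\ell$ and finite Kullback–Leibler divergence $D$. Among rules that must work for every feature law with the given moments, the best delay at in-control run length $\gamma$ is asymptotic to $(\ln\gamma)/D_s$. The rate $D_s$ is attained by $s$ translates $\tanh((\ell-t_j)/2)$ of the bounded score, and $D-D_s$ is exactly the error of a best one-sided rational approximation of $z\ln z$. Lower bounds for all dictionaries follow, with exact constants. For a Gaussian mean shift $\mu$, $\ln(D-D_s)\sim-\frac12(3\pi^2s/|\mu|)^{2/3}$. Over all pairs with $\ell\le L$, the least value of $D_s/D$ is asymptotic to $s(1-L^{-1/s})/\ln L$ as $L\to\infty$, uniformly in $s$. For the original procedures, which also use a tilt computed from the pre-change law, the supremum of the efficiency factor over bounded dictionaries is found exactly. Its infimum over pairs is $1/2$, and the best fixed recentring raises this to $1-1/e$.

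## 1 Introduction

### 1.1 The problem

A stream of independent observations changes its density from $f_0$ to $f_1$ at an unknown time. A detector that knows $\ell=\ln(f_1/f_0)$ can keep the mean time to a false alarm above $\gamma$ with a delay asymptotic to $(\ln\gamma)/D$, where $D=D_{\rm KL}(f_1\|f_0)$. No detector does better (Lorden, 1971).

Zabolotnii (2026) describes the two laws by the means $\mathbf u_0,\mathbf u_1$ and covariances $\mathbf C_0,\mathbf C_1$ of a dictionary $\Phi$ of features $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_s)^\top$. The role of $\ell$ is taken by $\theta_0\Lambda$, where

$$
\Lambda=\mathbf K^\top\big(\boldsymbol\varphi-\tfrac12(\mathbf u_0+\mathbf u_1)\big),\qquad
(\mathbf C_0+\mathbf C_1)\mathbf K=\mathbf u_1-\mathbf u_0,\qquad
\mathbb E_0e^{\theta_0\Lambda}=1,\quad\theta_0>0 .
\tag{1.1}
$$

That paper identifies $\Lambda$ with a multiple of a projection of the bounded score $\tanh(\ell/2)$. It bounds the delay through the efficiency factor $\theta_0\mathbb E_1\Lambda/D\le1$, and its Remark 1.1 leaves open the best finite dictionary for a given pair.

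The question has two forms, because the tilt $\theta_0$ needs more of $f_0$ than two moments. One may allow every stopping rule but only the moments. Or one may keep (1.1), tilt included, and vary the dictionary alone. Both forms are solved below.

### 1.2 Contributions

Assumption 2.1 is in force throughout. The first three results concern rules that use the moments only.

- *The best dictionary consists of translates of the bounded score.* Every dictionary of order $s$ is matched or beaten by $s$ features $\tanh((\ell-t_j)/2)$, with shifts computed from its own moments. The least possible loss of rate is the error of a one-sided rational approximation (Theorem 3.1).
- *For a fixed pair, the loss has an explicit floor.* If $\ell$ has a density, a lower bound holds at every order. If the logarithm of that density has power-law tails, the bound gives the exact exponent of the loss (Theorem 4.1).
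- *No fixed order serves all pairs.* The fraction of $D$ that order $s$ can guarantee when $\ell\le L$ is determined up to a factor $1+o(1)$ as $L\to\infty$, uniformly in $s$ (Theorem 4.3).
- *The efficiency factor of (1.1) has an exact ceiling.* Its supremum over bounded dictionaries is a one-dimensional minimum and is already approached at order one. The infimum of this ceiling over pairs is $1/2$. Centring with weight $1/e$ gives $1-1/e$, and every other fixed weight gives less (Theorem 5.1).

### 1.3 What is not claimed

**Remark 1.1 (Scope).** (i) The optimal features depend on $\ell$. They are a benchmark for any method of choosing features, and the lower bounds hold even for a dictionary chosen with full knowledge of the pair. (ii) Sections 3 and 4 do not cover rules that exploit the range of the features, functional relations among them, or further information on $f_0$. The procedures (1.1) use such information and are treated in Section 5. (iii) Moments are population moments, observations are independent, and delays are compared to first order in $\ln\gamma$.

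### 1.4 Related work

Apart from Zabolotnii (2026), the closest work is Bach (2026), which follows Bach (2022). It gives a spectral lower bound on $D$ from the first two moments of a feature map, with quadratic potentials that certify it. With a constant feature adjoined, that bound is the quantity $D(\Phi)$ below. Bach characterises the case $D(\Phi)=D$ and learns features by iterative ascent. Theorem 3.1 identifies the maximisers of that objective over all feature maps of a given dimension that include the constant. Section 4 determines how large the dimension has to be.

The sharp moment bound for one feature is due to Nishiyama and Sason (2020). The atomic laws used in Appendix A.1 follow the reverse-test construction of Matsumoto (2013).

Several tools come from approximation theory. Orthogonality with a varying weight is the mechanism of multipoint Padé approximation (Gonchar and López Lagomasino, 1978). The separable approximation of $1/(z+y)$ is the skeleton approximation studied by Oseledets (2007). Benner and Breiten (2014) connect optimal low-rank solutions of symmetric Sylvester equations with rational interpolation, a matrix counterpart of the problem in Section 3. The logarithmic integral in Theorem 4.1 is the device of Newman (1964).

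Faust and Fawzi (2023) approximate $z\ln z$ with $s$ poles to within $O(s^{3/2}e^{-\pi\sqrt s})(z-1)^2$ and conjecture the exponent $\pi\sqrt{2s}$. That exponent appears in Theorem 4.1(b) at $\beta=b_\pm=1$, but their uniform problem is not treated here.

For quantisers, which are dictionaries of indicators, Bhatt et al. (2018, Proposition 5) show that a fixed number of levels may retain an arbitrarily small fraction of $D$. Pensia et al. (2022) bound the retained fraction for a class of $f$-divergences. Theorem 4.3 uses a heavy-tailed likelihood ratio and geometric thresholds, as this literature does. It covers arbitrary features and has the exact constant.

## 2 Setting and the rate of a dictionary

### 2.1 Model, metrics, assumptions

**Assumption 2.1 (The pair).** The densities $f_0,f_1$ are mutually absolutely continuous, and $0<D<\infty$.

Write $r=e^\ell$ and $\eta(z)=z\ln z-z+1$, so that $D=\mathbb E_0\eta(r)$. Here $\mathbb E_j$ and $\mathbb P_j$ refer to one observation from $f_j$.

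Features are square integrable under both laws. The *span* of a dictionary is $V=\operatorname{span}\{1,\varphi_1,\dots,\varphi_s\}$. Linearly redundant features are discarded, so the order is $\dim V-1$.

The delay of a stopping time $T$ is Lorden's,

$$
\mathrm{ADD}(T)=\sup_{\tau\ge1}\operatorname*{ess\,sup}\mathbb E^{\tau}\big[(T-\tau+1)^+\mid\mathcal F_{\tau-1}\big],
$$

where $\tau$ is the change time and $\mathcal F_{\tau-1}$ is the past.

**Definition 2.2 (Moment-only delay).** Let $\mathcal Q_j$ be the set of laws on $\mathbb R^s$ with mean $\mathbf u_j$ and covariance $\mathbf C_j$. Consider the stopping times of the feature sequence whose in-control mean is at least $\gamma$ under every $Q_0\in\mathcal Q_0$. Then $\mathrm{ADD}^*_\Phi(\gamma)$ is the infimum, over these, of the supremum of $\mathrm{ADD}$ over $\mathcal Q_0\times\mathcal Q_1$.

### 2.2 The rate of a dictionary

Choose a basis $\psi_0,\dots,\psi_s$ of $V$ with

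$$
\mathbb E_0\psi_i\psi_j=\delta_{ij},\qquad \mathbb E_1\psi_i\psi_j=\xi_i\delta_{ij}.
$$

The numbers $\xi_i>0$ are the *nodes* of the dictionary. Put $c_i=\mathbb E_0\psi_i$, $a_i=c_i\psi_i$, $p_i=c_i^2$ and $q_i=p_i\xi_i$. Since $1\in V$, one has $\sum a_i=1$, and hence $\sum p_i=\sum q_i=1$. The *rate* of the dictionary is

$$
D(\Phi)=\sum_iq_i\ln\xi_i=\sum_ip_i\eta(\xi_i).
$$

It is computed from the moments alone.

**Proposition 2.3 (Rate and delay).** Let Assumption 2.1 hold.

(a) For $y>0$,

$$
d_\Phi(y):=\min_{v\in V}\mathbb E_0\frac{(1-(r+y)v)^2}{r+y}
=\mathbb E_0\frac1{r+y}-\sum_i\frac{p_i}{\xi_i+y}.
\tag{2.1}
$$

The minimiser is $v_y=\sum_ia_i/(\xi_i+y)$, and

$$
D-D(\Phi)=\int_0^\infty d_\Phi(y)\,y\,dy .
\tag{2.2}
$$

(b) If $D(\Phi)>0$, then $\mathrm{ADD}^*_\Phi(\gamma)\sim(\ln\gamma)/D(\Phi)$ as $\gamma\to\infty$. This is achieved by the CUSUM with threshold $\ln\gamma$ and increment $Z=\sum_{i,j}\eta[\xi_i,\xi_j]\,a_ia_j$. Here $\eta[\cdot,\cdot]$ is the divided difference, with $\eta[\xi,\xi]=\ln\xi$.

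This is the bound of Bach (2026) read through Lorden's theorems, and no novelty is claimed for it. Appendix A.1 proves it in the form needed here. The object of study is

$$
D_s=\sup\{D(\Phi):\ \Phi\text{ has order at most }s\}.
$$

By (b), $D_s/D$ is the best first-order efficiency that any dictionary of order $s$ and any moment-only rule can guarantee.

## 3 The best dictionary as a rational approximation

For real $t_1,\dots,t_s$, let $\Phi_{\mathbf t}$ be the dictionary

$$
\varphi_j=\tanh\frac{\ell-t_j}2=\frac{r-e^{t_j}}{r+e^{t_j}},\qquad j=1,\dots,s .
$$

Let $\mathcal R_s$ be the set of functions $A+Bz+\sum_{j=1}^sw_j/(z+y_j)$ with $w_j\ge0$ and $y_j>0$. A *quotient of order $k\ge0$* is a function

$$
\rho(z)=\frac{\prod_{i=0}^k(z-\xi_i)}{\prod_{j=1}^k(z+y_j)},\qquad \xi_i>0,\ y_j>0,
$$

and its error function is

$$
\mathcal E_\rho(z)=\int_0^\infty\frac{\rho(z)^2}{\rho(-y)^2}\,\frac{y\,dy}{z+y},\qquad z>0.
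$$

**Theorem 3.1 (Best dictionary).** Let Assumption 2.1 hold and let $s\ge1$.

(a) *(Improvement.)* Let $\Phi$ have order $s$ and nodes $\xi_0,\dots,\xi_s$. Let $e^{t_1},\dots,e^{t_s}$ be the zeros of the orthogonal polynomial of degree $s$ for the weight $y/\prod_i(y+\xi_i)^2$ on $(0,\infty)$. Then $D(\Phi_{\mathbf t})\ge D(\Phi)$. If $D(\Phi)<D$, the inequality is strict unless the two dictionaries have the same span.

(b) *(Optimum.)* The supremum $D_s$ is attained by some $\Phi_{\mathbf t}$, and

$$
D-D_s=\min\big\{\mathbb E_0[\eta(r)-R(r)]:\ R\in\mathcal R_s,\ R\le\eta\text{ on }(0,\infty)\big\}.
\tag{3.1}
$$

If $D_s<D$, every maximiser has the span of a dictionary of translates.

(c) *(Product form.)* The loss $D-D_s$ is the minimum of $\mathbb E_0\mathcal E_\rho(r)$ over quotients of order at most $s$.

See Appendix A.2 for the proof. The competing features are arbitrary, and need not be functions of $\ell$. The optimal ones are bounded by one, so they need no clipping.

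The theorem also explains the place of the bounded score in (1.1). The normal system solves the least-squares problem (2.1) at the single value $y=1$, where the feature $\tanh(\ell/2)$ removes the whole error. The delay depends on the integral (2.2) over all $y$. The best dictionary removes the whole error at $s$ suitably chosen values of $y$.

**Example 3.2 (Both nodes at one).** Take $s=1$ and $\xi_0=\xi_1=1$. The weight $y/(1+y)^4$ has mass $1/6$ and first moment $1/3$, so $t_1=\ln2$. The minorant constructed in the proof is $3(z-1)^2/(2(z+2))$, which is familiar from proofs of Pinsker's inequality.

## 4 The order a dictionary needs

### 4.1 A fixed pair

**Theorem 4.1 (Floor on the loss).** Let Assumption 2.1 hold, and let $\ell$ have a density $g$ under $f_1$.

(a) *(Every order.)* Let $I\subset\mathbb R$ have measure $|I|>0$ and be covered by $n$ intervals of unit length. If $\ln g$ is integrable on $I$, then for every $s\ge1$,

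$$
D-D_s\ \ge\ \frac{|I|^2}{3n}\exp\left\{\frac1{|I|}\left(\int_I\ln g(u)\,du-(2s+1)\pi^2\right)\right\}.
$$

(b) *(Exact exponent.)* Let $\beta>0$ and $b_\pm\in[0,\infty)$, with $b=b_++b_->0$. Suppose that

$$
|u|^{-\beta}\ln g(u)\to-b_\pm^{-\beta}\qquad\text{as }u\to\pm\infty,
$$

the limit being $-\infty$ on a side where $b_\pm=0$. Then

$$
\ln(D-D_s)\sim-\left(\frac{2\pi^2(\beta+1)\,s}{\beta\,b}\right)^{\beta/(\beta+1)}\qquad\text{as }s\to\infty .
$$

The proof, in Appendix A.3, obtains the lower half of (b) from (a) and matches it by an explicit placement of the shifts.

**Example 4.2 (The Gaussian pairs).** For $\mathcal N(0,1)\to\mathcal N(\mu,1)$, the variable $\ell$ is Gaussian with variance $\mu^2$. Thus $\beta=2$, $b_\pm=\sqrt2|\mu|$, and

$$
\ln(D-D_s)\sim-\tfrac12\big(3\pi^2s/|\mu|\big)^{2/3}.
$$

For $\mathcal N(0,1)\to\mathcal N(0,\sigma^2)$ with $\sigma\ne1$, the law of $\ell$ under $f_1$ is that of $\frac12(\sigma^2-1)\chi_1^2-\ln\sigma$. Thus $\beta=1$, $b=|\sigma^2-1|$, and

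$$
\ln(D-D_s)\sim-2\pi\sqrt{s/|\sigma^2-1|}.
$$

In both cases one feature is a sufficient statistic. Even so, no sequence of dictionaries makes the moment-only loss decay geometrically in $s$.

### 4.2 The worst pair

**Theorem 4.3 (Guaranteed fraction).** Let $\mathcal P_L$ be the set of pairs that satisfy Assumption 2.1 and $\ell\le L$. As $L\to\infty$, uniformly in $s\ge1$,

$$
\inf_{\mathcal P_L}\frac{D_s}D=(1+o(1))\,\frac{s\,(1-L^{-1/s})}{\ln L}.
$$

For each $L$, one pair realises this asymptotic value for all $s$ simultaneously.

The pair is constructed in Appendix A.3. At a fixed order the guaranteed efficiency is asymptotic to $s/\ln L$. An efficiency $\alpha\in(0,1)$ requires $s\sim(\ln L)/x$, where $(1-e^{-x})/x=\alpha$. For $\alpha=1/2$ this is about $0.63\ln L$ features. The next section shows that, once the tilt is supplied, one feature comes arbitrarily close to that guarantee for every pair.

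## 5 The ceiling of the efficiency factor

In this section dictionaries are bounded and satisfy $\mathbf u_1\ne\mathbf u_0$. For a centring weight $w\in(0,1)$, put

$$
\Lambda_w=\mathbf K^\top\big(\boldsymbol\varphi-(1-w)\mathbf u_0-w\mathbf u_1\big),
$$

so that $w=1/2$ gives (1.1). Then $\mathbb E_0\Lambda_w<0<\mathbb E_1\Lambda_w$. The strictly convex function $\theta\mapsto\mathbb E_0e^{\theta\Lambda_w}$ therefore first falls below one and then tends to infinity. It equals one at exactly one $\theta_0>0$. Define

$$
\mathrm{eff}_w(\Phi)=\frac{\theta_0\,\mathbb E_1\Lambda_w}D,\qquad
\overline{\mathrm{eff}}_w=\sup_\Phi\mathrm{eff}_w(\Phi),
$$

with the supremum over all orders.

The function $f_\lambda=f_0+\lambda(f_1-f_0)$ is a density for $0\le\lambda\le\lambda_+:=1/(1-\operatorname{ess\,inf}r)$. Write $\Psi(\lambda)=D_{\rm KL}(f_\lambda\|f_0)$.

**Theorem 5.1 (Ceiling).** Let Assumption 2.1 hold.

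(a) *(Exact value.)* The supremum is the same over dictionaries of order one, and

$$
\overline{\mathrm{eff}}_w=\frac{1-w}D\,\min_{w<\lambda\le\lambda_+}\frac{\Psi(\lambda)}{\lambda-w}.
$$

(b) *(Worst pair.)* The infimum of $\overline{\mathrm{eff}}_w$ over pairs is

$$
(1-w)\min\Big\{1,\ \min_{w<\lambda\le1}\frac{\eta(1-\lambda)}{\lambda-w}\Big\}.
$$

It equals $1-w$ for $w\ge1/e$, and it is smaller than $1-1/e$ for $w<1/e$.

(c) *(Full efficiency.)* Let $D'=D_{\rm KL}(f_0\|f_1)$. Then $\overline{\mathrm{eff}}_{1/2}=1$ if and only if either $D'=D$, or $D'<D$ and $\operatorname{ess\,inf}r=0$.

Appendix A.4 contains the proof. Setting $\lambda=1$ in (a) recovers the bound of one in Zabolotnii (2026, Theorem 5.1). That paper obtains the condition $D'=D$ for a one-dimensional span containing $\ell$. Part (c) gives the condition for the supremum over all bounded dictionaries.

**Example 5.2 (Variance change).** For $\mathcal N(0,1)\to\mathcal N(0,\sigma^2)$, one has $D-D'=\sinh(2\ln\sigma)-2\ln\sigma$. If $\sigma<1$, then $D'>D$. If $\sigma>1$, then $D'<D$ but $\inf r=1/\sigma>0$. In either case the efficiency of (1.1) stays bounded away from one over all bounded dictionaries. By Example 4.2, moment-only rules of sufficiently high order exceed this ceiling.

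**Example 5.3 (The bounded score can be far below the ceiling).** The feature $\tanh(\ell/2)$ maximises the information functional of Zabolotnii (2026, Theorem 3.2). Its tilted increment is $\theta\tanh(\ell/2)$ for some $\theta>0$. If $\mathbb P_0(r=2)=1/4$, the tilt equation forces $\frac14e^{\theta/3}\le1$, so the efficiency is at most $(3\ln4)/D$. Among such pairs $D$ is unbounded, while the ceiling remains at least $1/2$.

## 6 Open questions

*Finding the shifts.* Repeating the step of Theorem 3.1(a) gives non-decreasing rates. Conditions under which they converge to $D_s$ are not established here.

*One dictionary for many changes.* The bounds above allow the features to depend on the pair. A dictionary that must serve a whole family of alternatives may need a higher order, and the size of that increase is open.

## Appendix A. Proofs

### A.1 Proofs for Section 2

#### Proof of Proposition 2.3

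The least-squares representation and the quadratic potentials are those of Bach (2026).

**(a) The loss formula.** For $v=\sum k_i\psi_i$, the expectation in (2.1) equals

$$
\mathbb E_0(r+y)^{-1}-2\sum_ik_ic_i+\sum_i(\xi_i+y)k_i^2 .
$$

It is least at $k_i=c_i/(\xi_i+y)$, which gives (2.1). Next,

$$
\eta(z)=\int_0^\infty\frac{(z-1)^2}{(1+y)^2}\frac{y\,dy}{z+y}
=\int_0^\infty\Big[\frac1{z+y}-\frac1{1+y}+\frac{z-1}{(1+y)^2}\Big]y\,dy,
\tag{A.1}
$$

because both sides vanish with their first derivative at $z=1$ and have second derivative $1/z$. Integrate (A.1) against the law of $r$ under $f_0$, and against $\sum p_i\delta_{\xi_i}$. Both laws have mean one, so Tonelli's theorem and subtraction give (2.2).

**(b) Upper bound on the delay.** Regard the $a_i$ as affine functions on $\mathbb R^s$ with sum one. For any feature value and $z>0$, put

$$
G(z)=\int_0^\infty\frac{(1-(z+y)v_y)^2}{z+y}\,y\,dy\ \ge0 .
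\tag{A.2}
$$

Since $1-(z+y)v_y=\sum a_i(\xi_i-z)/(\xi_i+y)$, this is a finite quadratic polynomial in the features. By (a), $\mathbb E_0G(r)=D-D(\Phi)$.

The terms $1/(z+y)$ cancel between (A.1) and (A.2). Hence $\eta(z)-G(z)=zZ+U$, where $U$ is quadratic in the features and

$$
Z=\int_0^\infty\big[(1+y)^{-2}-v_y^2\big]y\,dy=\sum_{i,j}\eta[\xi_i,\xi_j]a_ia_j .
$$

Taking $z=e^Z$ in $zZ+U\le\eta(z)$ gives $e^Z\le1-U$. Orthogonality gives $\mathbb E_1Z=D(\Phi)$. Also $\mathbb E_0[rZ+U]=D(\Phi)$, so $\mathbb E_0U=0$.

Expectations of quadratics are constant on each $\mathcal Q_j$. Thus, for all $Q_j\in\mathcal Q_j$,

$$
\mathbb E_{Q_0}e^Z\le1,\qquad \mathbb E_{Q_1}Z=D(\Phi),\qquad \mathbb E_{Q_1}(Z^+)^2\le2(1-\mathbb E_1U).
$$

Let $N$ be the first time the partial sums of $Z$ reach $\ln\gamma$. Ville's inequality gives $Q_0(N<\infty)\le1/\gamma$. By Lorden (1971, Theorem 2), the CUSUM then has in-control mean at least $\gamma$ and delay at most $\mathbb E_{Q_1}N$. The mean overshoot is at most $\mathbb E_{Q_1}(Z^+)^2/\mathbb E_{Q_1}Z$ (Lorden, 1970). Wald's identity now gives $\mathbb E_{Q_1}N\le(\ln\gamma)/D(\Phi)+O(1)$, uniformly in $Q_1$.

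**(b) Lower bound on the delay.** The coordinates $(\psi_i)$ identify $\mathbb R^s$ with the hyperplane $\sum c_i\psi_i=1$. Define two laws on it as follows.

- The coordinates with $c_i\ne0$ form $1/c_k$ times the $k$th unit vector, with probability $p_k$ under $Q_0$ and $q_k$ under $Q_1$.
- Each remaining coordinate is independent of all the others and symmetric. It takes the values $\pm\delta^{-1/2}$ with total probability $\delta$ under $Q_0$ and $\delta\xi_i$ under $Q_1$, and is zero otherwise.

All products $\psi_i\psi_j$ have the required expectations, so $Q_j\in\mathcal Q_j$. Moreover $D_{\rm KL}(Q_1\|Q_0)\to D(\Phi)$ as $\delta\downarrow0$. For fixed $\delta$, every rule with in-control mean at least $\gamma$ has delay at least $(1+o(1))\ln\gamma/D_{\rm KL}(Q_1\|Q_0)$ (Lorden, 1971). Let $\gamma\to\infty$ and then $\delta\downarrow0$. ∎

### A.2 Proofs for Section 3

#### Proof of Theorem 3.1

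The nodes are held fixed, and (A.2) is minimised over the feature values separately at each observation. The minimiser is governed by one orthogonal polynomial, the same for all observations. Step 2 is the classical Padé remainder computation, and Step 3 uses the skeleton approximation.

*Step 1: a pointwise lower bound.* Put $\omega(y)=\prod_{i=0}^s(y+\xi_i)$ and $dm=y\,dy/\omega(y)^2$. The moments of $m$ up to order $2s-1$ are finite. There is therefore a unique monic polynomial $\chi$ of degree $s$ orthogonal to all lower degrees. It changes sign $s$ times on $(0,\infty)$, since otherwise its product with some nonzero polynomial of lower degree would have constant sign there. Call its zeros $y_j=e^{t_j}$. Then $\rho(z)=-\omega(-z)/\chi(-z)$ is a quotient of order $s$.

Fix $z>0$ and values $a_i$ with sum one. Then

$$
1-(z+y)v_y=\frac{P(y)}{\omega(y)},\qquad \deg P\le s,\qquad P(-z)=\omega(-z).
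$$

Hence $P(y)=-\rho(z)\chi(y)+(z+y)S(y)$ with $\deg S\le s-1$. The cross term in (A.2) vanishes by orthogonality, leaving

$$
G(z)=\mathcal E_\rho(z)+\int_0^\infty(z+y)S(y)^2\,dm(y).
\tag{A.3}
$$

Put $z=r$ and take expectations:

$$
D-D(\Phi)\ge\mathbb E_0\mathcal E_\rho(r).
\tag{A.4}
$$

*Step 2: for this $\rho$, the function $\eta-\mathcal E_\rho$ lies in $\mathcal R_s$.* The Gauss rule for $m$ has nodes $y_j$ and weights $m_j>0$, and it is exact in degree $2s-1$. Apply it to the polynomial $y\mapsto(1-\chi(y)^2/\chi(-z)^2)/(z+y)$. This gives

$$
\mathcal E_\rho(z)=\omega(-z)^2\Big[\int\frac{dm(y)}{z+y}-\sum_j\frac{m_j}{z+y_j}\Big].
$$

By (A.1),

$$
\omega(-z)^2\int\frac{dm(y)}{z+y}-\eta(z)
=\int_0^\infty\Big[\frac{\omega(-z)^2}{\omega(y)^2}-\frac{(z-1)^2}{(1+y)^2}\Big]\frac{y\,dy}{z+y}.
$$

The bracket vanishes at $z=-y$. The integrand is thus a polynomial in $z$ of bounded degree, integrable for every $z>0$, and so the integral is a polynomial. Consequently

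$$
\eta(z)-\mathcal E_\rho(z)=\text{polynomial}+\sum_j\frac{m_j\,\omega(y_j)^2}{z+y_j}.
$$

By dominated convergence, $\mathcal E_\rho(z)=\rho(z)^2\int\chi^2\,dm/(z+y)=o(z^2)$ as $z\to\infty$. The polynomial is therefore affine.

*Step 3: every quotient gives a dictionary.* Now let $\rho$ be any quotient of order $k$. For $y>0$, the function

$$
v(z)=\frac{1-\rho(z)/\rho(-y)}{z+y}
$$

has the form $P(z)/\prod_j(z+y_j)$ with $\deg P\le k$. Functions of $r$ of this form are bounded, include the constants, and form a space of dimension at most $k+1$. Use $v(r)$ as a trial function in (2.1). By (2.2), the dictionary with this span loses at most $\mathbb E_0\mathcal E_\rho(r)$. If the $y_j=e^{t_j}$ are distinct, the span is that of $\Phi_{\mathbf t}$. With (A.4), this proves the inequality in (a), and it proves (c) with an infimum.

The same trial functions can be used cell by cell. Partition $(0,\infty)$ into cells $C$ carrying quotients $\rho_C$ of orders $k_C$. If $\sum_C(k_C+1)\le s+1$, then

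$$
D_s\ge\sum_C\mathbb E_0\big[\eta(r)-\mathcal E_{\rho_C}(r);\ r\in C\big].
\tag{A.5}
$$

*Step 4: equality in (a).* Suppose $D(\Phi_{\mathbf t})=D(\Phi)<D$. Then (A.4) is an equality, so $S=0$ almost surely in (A.3). Thus, almost surely and identically in $y$,

$$
\sum_i\frac{a_i}{\xi_i+y}=\frac{1+\rho(r)\chi(y)/\omega(y)}{r+y}.
$$

The loss is positive, so $\rho(r)\ne0$ with positive probability. The left side has only simple poles, and $\chi$ has no negative zero. Hence the $\xi_i$ are distinct.

Comparing residues shows that $a_i$ is a nonzero constant multiple of $\prod_{k\ne i}(r-\xi_k)/\chi(-r)$. These functions generate the span of $\Phi_{\mathbf t}$. None of them vanishes almost surely, so the $a_i=c_i\psi_i$ also generate $V$.

*Step 5: the value in (3.1).* By Steps 1 and 2, every dictionary of order at most $s$ satisfies $D(\Phi)\le\mathbb E_0R(r)$ for some $R\in\mathcal R_s$ with $R\le\eta$.

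Conversely, take such an $R$, with parameters $y_j=e^{t_j}$. The span of $\Phi_{\mathbf t}$ contains $1/(r+y_j)$, so (2.1) vanishes at each $y_j$. With the nodes and weights of $\Phi_{\mathbf t}$, it follows that

$$
\mathbb E_0R(r)=\sum_ip_iR(\xi_i)\le\sum_ip_i\eta(\xi_i)=D(\Phi_{\mathbf t}).
$$

*Step 6: attainment.* Take a minimising sequence $R_n$ in (3.1). Since $R=0$ is admissible, assume $\mathbb E_0[\eta(r)-R_n(r)]\le D$. Fix a compact subset of $(0,\infty)$ in which $r$ falls with positive probability. It contains points $z_n$ at which $R_n(z_n)$ is bounded below. The $R_n$ are convex and lie below $\eta$, so they are locally uniformly bounded on $(0,\infty)$.

Write

$$
R_n(z)=R_n(1)+R_n'(1)(z-1)+\sum_j\frac{\tilde w_{nj}(z-1)^2}{1+\lambda_{nj}(z-1)},
\qquad\tilde w_{nj}\ge0,\quad\lambda_{nj}=\frac1{1+y_{nj}}.
$$

The first two coefficients are bounded by convexity, and evaluation at $z=2$ bounds the $\tilde w_{nj}$. Along a subsequence all parameters converge, giving a pointwise limit $R\le\eta$.

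A limit term with positive weight and $\lambda_j=0$ would grow like $z^2$. One with $\lambda_j=1$ would be unbounded at zero. Both contradict $R\le\eta$, so $R\in\mathcal R_s$. By Fatou's lemma $R$ is a minimiser, and Step 5 yields an optimal $\Phi_{\mathbf t}$.

Applying (A.4) to that dictionary shows that the infimum in (c) is attained. Applying (a) to an arbitrary maximiser gives the last assertion of (b). ∎

### A.3 Proofs for Section 4

#### Proof of Theorem 4.1

Both halves start from Theorem 3.1(c). Put $\kappa_\pm(u)=\ln(1\pm e^{-|u|})$. Termwise integration gives

$$
\int_{\mathbb R}\kappa_+=\frac{\pi^2}6,\qquad
\int_{\mathbb R}\kappa_-=-\frac{\pi^2}3,\qquad
\int_{\mathbb R}\ln\Big|\tanh\frac u2\Big|\,du=-\frac{\pi^2}2 .
\tag{A.6}
$$

**(a) The lower bound.** A symmetrisation brings the error into a form to which Newman's logarithmic integral applies. For a quotient $\rho$ of order at most $s$,

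$$
\mathbb E_0\mathcal E_\rho(r)=\iint\frac{\rho(e^u)^2}{\rho(-e^v)^2}\,\frac{e^{2v-u}}{e^u+e^v}\,g(u)\,du\,dv .
$$

Average the integrand with its image under $u\leftrightarrow v$, and bound the arithmetic mean below by the geometric mean:

$$
\mathbb E_0\mathcal E_\rho(r)\ge\iint\frac{h(u)h(v)}{2\cosh((u-v)/2)}\,du\,dv,
\qquad h(u)=\sqrt{g(u)}\,\Big|\frac{\rho(e^u)}{\rho(-e^u)}\Big| .
$$

The last ratio is a product of at most $2s+1$ translates of $|\tanh(u/2)|$. Each factor is at most one, so (A.6) gives

$$
2\int_I\ln h\ge\int_I\ln g-(2s+1)\pi^2 .
$$

Split $I$ into $n$ disjoint pieces of diameter at most one. When $u$ and $v$ lie in the same piece, the kernel exceeds $1/3$. By Cauchy–Schwarz, the double integral is at least $(\int_Ih)^2/(3n)$. Jensen's inequality, $\int_Ih\ge|I|\exp(|I|^{-1}\int_I\ln h)$, completes (a).

**(b) Lower half.** Define $A$ and $M$ by $M=A^{1/\beta}$ and $2\pi^2s=\frac\beta{\beta+1}bAM$. Apply (a) to

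$$
I=[-b_-M,\,b_+M]\setminus[-u_0,u_0],
$$

with $u_0$ large and fixed. Then $|I|\sim bM$, one may take $n\le|I|+2$, and $\int_I\ln g\sim-bAM/(\beta+1)$. Hence $\ln(D-D_s)\ge-(1+o(1))A$, as required.

**(b) Upper half.** Fix $\varepsilon>0$, and put $W(u)=(|u|/(b_\pm+\varepsilon))^\beta$ for $\pm u\ge0$. The tail hypothesis gives

$$
\mathbb E_1\big[(1+|\ell|)e^{W(\ell)}\big]<\infty.
\tag{A.7}
$$

Choose a $C^2$ function $F\ge(1-W)^+$, supported in some interval $[-C,C]$, with $\int F\le\frac\beta{\beta+1}(b+3\varepsilon)$. Now define $A$, $M$ and $H$ by

$$
M=A^{1/\beta},\qquad 2\pi^2s=\tfrac\beta{\beta+1}(b+4\varepsilon)AM,\qquad H(u)=-\tfrac14AF(u/M).
$$

All error terms below are uniform on $\mathbb R$ as $s\to\infty$.

*Placing the zeros and poles.* On $[-CM,CM]$ put

$$
n_\pm(u)=c+\frac A{2\pi^2}F(u/M)+(H''(u))^\pm,
$$

and put $n_\pm=0$ elsewhere. The two functions have the same integral $k$, because $\int H''=0$. Choose $c\in[1,2]$ so that $k$ is an integer. Since $H''=O(A/M^2)$, one has $n_\pm=AF(u/M)/(2\pi^2)+o(A)$, and $k\le s$ for large $s$.

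Cut $[-CM,CM]$ into $k$ consecutive intervals of $n_+$-mass one. Each has length at most one. Let $\nu_+$ put unit masses at their $n_+$-barycentres $\alpha_j$. Construct $\nu_-$ and points $t_j$ from $n_-$ in the same way, and set

$$
\rho_*(z)=\prod_{j=1}^k\frac{z-e^{\alpha_j}}{z+e^{t_j}}.
$$

*Estimating the product.* Put $H_*(u)=\int\max(u,a)\,d(\nu_+-\nu_-)(a)$. Since $\ln|e^u\pm e^a|=\max(u,a)+\kappa_\pm(u-a)$,

$$
\begin{aligned}
\ln|\rho_*(e^u)|&=H_*(u)+(\kappa_-*\nu_+)(u)-(\kappa_+*\nu_-)(u),\\
-\ln|\rho_*(-e^v)|&=-H_*(v)+(\kappa_-*\nu_-)(v)-(\kappa_+*\nu_+)(v).
\end{aligned}
$$

The map $a\mapsto\max(u,a)$ is affine on all but at most one interval of each partition. Therefore

$$
H_*(u)=\int\max(u,a)H''(a)\,da+O(1)=H(u)+O(1).
$$

The distribution functions of $\nu_\pm$ and $n_\pm(a)\,da$ differ by at most one. By integration by parts, replacing one measure by the other changes an integral by at most the total variation of the integrand. Apply this to $\kappa_+$ and to $\max(\kappa_-,-\sqrt A)$, at a cost $O(\sqrt A)$.

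The truncated kernel majorises $\kappa_-$ and converges to it in $L^1$. Also $F$ is bounded and uniformly continuous, and $M\to\infty$. By (A.6), the two convolution terms in each line together are therefore at most

$$
-\frac{\pi^2}2\cdot\frac A{2\pi^2}F(\cdot/M)+o(A)=H+o(A).
$$

It follows that $\ln|\rho_*(e^u)|\le2H(u)+o(A)$ and $-\ln|\rho_*(-e^v)|\le o(A)$. Hence

$$
\frac{\rho_*(e^u)^2}{\rho_*(-e^v)^2}\le e^{-AF(u/M)+o(A)} .
$$

*Integrating.* Take $\rho(z)=(z-\xi_0)\rho_*(z)$ with $\xi_0=e^{-A}$. Scaling in (A.1) shows that, for every $\xi>0$,

$$
\mathcal E_{z-\xi}(z)=\xi\,\eta(z/\xi)=z\ln(z/\xi)-z+\xi .
\tag{A.8}
$$

Consequently

$$
D-D_s\le e^{o(A)}\Big(\mathbb E_1\big[(|\ell|+A)e^{-AF(\ell/M)}\big]+e^{-A}\Big).
$$

Since $AF(u/M)\ge A-W(u)$, (A.7) bounds the right side by $e^{-A+o(A)}$. Let $\varepsilon\downarrow0$. ∎

#### Proof of Theorem 4.3

The non-negativity of (2.1) forces the nodes of any dictionary to obey nearly the same tail bound as the levels of a quantiser. The converse uses the standard device of a randomly shifted geometric grid. Write $\Gamma_s=s(1-L^{-1/s})/\ln L$. It increases with $s$ and is at most one.

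*Step 1: the pair.* Let $f_1$ be uniform on $[0,1]$. Choose a function $\ell\le L$ on that interval with

$$
\mathbb P_1(\ell\ge u)=\frac{\ln L}{2u}\qquad(\ln L\le u\le L).
$$

On the remaining half of the interval, let $\ell$ be the constant in $(-\ln2,0)$ for which $\mathbb E_1e^{-\ell}=1$. Put $f_0=e^{-\ell}f_1$. Then

$$
D=\tfrac12\ln L\,\big(1+\ln L-\ln\ln L\big)+O(1)\sim\tfrac12(\ln L)^2 .
$$

*Step 2: no dictionary does better on this pair.* Take any dictionary of order at most $s$. From $d_\Phi(y)\ge0$ and $z^2/(z+y)=z-y+y^2/(z+y)$,

$$
\sum_iq_i\frac{\xi_i}{\xi_i+y}\le\mathbb E_1\frac r{r+y}.
$$

Let $S(u)$ be the sum of the $q_i$ with $\ln\xi_i\ge u$. The choice $y=e^{u-\sqrt u}$ gives

$$
S(u)\le(1+e^{-\sqrt u})\big[\mathbb P_1(\ell\ge u-2\sqrt u)+e^{-\sqrt u}\big].
$$

Thus $S(u)\le(1+o(1))\ln L/(2u)$ for $u\ge\frac12\ln L$, uniformly in $u$ and in the dictionary. For smaller positive $u$, the same bound follows from $S\le1$.

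Every node satisfies $\xi_i=\mathbb E_0r\psi_i^2\le e^L$. At least one node is at most one, since $\sum p_i\xi_i=1$. List the distinct positive values of $\ln\xi_i$ as $u_1<\dots<u_m\le L$, where $m\le s$, and put $u_0=0$. Then

$$
D(\Phi)\le\sum_{i=1}^m(u_i-u_{i-1})S(u_i).
$$

The $i$th term is at most $(1+o(1))\frac12(\ln L)(1-u_{i-1}/u_i)$. The terms with $u_i\le1$ sum to at most one, and at most one term has $u_{i-1}\le1<u_i$. Over the remaining terms, the ratios $u_i/u_{i-1}$ have product at most $L$. Concavity of $1-e^{-x}$ then bounds the sum of their factors $1-u_{i-1}/u_i$ by $s(1-L^{-1/s})$. Hence

$$
D(\Phi)\le(1+o(1))\,\tfrac12(\ln L)\min\big\{s,\ 2+s(1-L^{-1/s})\big\}.
$$

Use the first entry when $s\le\sqrt{\ln L}$ and the second otherwise. In both cases $D_s/D\le(1+o(1))\Gamma_s$, uniformly in $s$.

*Step 3: three bounds for an arbitrary pair in $\mathcal P_L$.* Fix $K>2$. Write $D=D_{\rm lo}+D_{\rm hi}$, with $D_{\rm lo}=\mathbb E_0[\eta(r);\,\ell\le K]$.

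First, $R(z)=(z-1)^2/(2(z+1))$ lies in $\mathcal R_1$. It lies below $\eta$, because the two agree to first order at $z=1$ and $R''=4/(z+1)^3\le1/z$. Since $\eta(z)\le(z-1)^2$, (3.1) gives

$$
D_1\ge D_{\rm lo}/(4e^K).
\tag{A.9}
$$

Second, cut the range of $\ell$ at $\tau_j=1+L^{(j+U)/m}$, $j=0,\dots,m-1$, where $U$ is uniform on $[0,1]$. In (A.5), use the quotient $z-1$ on the lowest cell, where it contributes zero. On the cell starting at $\tau_j$ use $z-e^{\tau_j}$. By (A.8), the integrand there is $r\tau_j+1-e^{\tau_j}\ge r(\tau_j-1)$.

For $x\in[1,L]$, let $[x]$ be the largest $\tau_j-1$ not exceeding $x$, or zero if there is none. Its mean over $U$ is

$$
\frac m{\ln L}\big(x-\max(1,xL^{-1/m})\big)\ge\Gamma_m(x-1).
$$

Since $\eta(r)\le r\ell$ for $r\ge1$, some value of $U$ gives

$$
D_m\ge\mathbb E_1\big[[\ell-1];\,\ell>K\big]\ge(1-2/K)\,\Gamma_mD_{\rm hi}.
\tag{A.10}
$$

Third, keep these cells on $\{\ell>K\}$, and make $\{\ell\le K\}$ one cell with the quotient $\rho(z)=(z-1)^{k+1}/(z+1)^k$. For $z\le e^K$,

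$$
\mathcal E_\rho(z)\le(z-1)^2\int_0^\infty\Big(\frac{y-1}{y+1}\Big)^{2k}\frac{dy}{(1+y)^2}
=\frac{(z-1)^2}{2k+1}\le\frac{e^K}k\,\eta(z),
$$

where the last step uses $\eta''\ge e^{-K}$ on $(0,e^K]$. The total dimension is at most $m+k+2$, so

$$
D_{m+k+1}\ge(1-e^K/k)D_{\rm lo}+(1-2/K)\,\Gamma_mD_{\rm hi}.
\tag{A.11}
$$

*Step 4: conclusion.* If $s\le\sqrt{\ln L}$, then $\Gamma_s\to0$ uniformly, and (A.9) and (A.10) give

$$
D\le D_s\Big(4e^K+\frac1{(1-2/K)\Gamma_s}\Big).
$$

If $s>\sqrt{\ln L}$, use (A.11) with $k=\lceil\sqrt s\,\rceil$ and $m=s-k-1$, noting that $\Gamma_m\ge(m/s)\Gamma_s$. Both cases give $D_s/D\ge(1-2/K-o(1))\Gamma_s$, uniformly in $s$ and in the pair. Let $K\to\infty$. ∎

### A.4 Proofs for Section 5

#### Proof of Theorem 5.1

The centring acts as one linear constraint in the Donsker–Varadhan formula. Let $\mathcal H$ be the convex set of bounded $h$ with $\mathbb E_0e^h\le1$, and let $\mathbb E_\lambda$ denote expectation under $f_\lambda$. The formula states that $\sup_{h\in\mathcal H}\mathbb E_\lambda h=\Psi(\lambda)$ (Dupuis and Ellis, 1997, Lemma 1.4.3).

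**(a) Exact value.** Put $\Theta(x)=\sup\{\mathbb E_1h:\ h\in\mathcal H,\ \mathbb E_wh=x\}$. This function is concave and at most $D$. It is finite near zero, since $\mathbb E_wh$ takes both signs on $\mathcal H$. It therefore has a supergradient at zero, and

$$
\Theta(0)=\min_{\kappa\in\mathbb R}\ \sup_{h\in\mathcal H}\int h\,(f_1+\kappa f_w)\,dx .
$$

If $f_1+\kappa f_w$ is negative on a set of positive measure, large negative multiples of the indicator of that set make the supremum infinite. Otherwise $1+\kappa>0$, because $f_1\ne f_w$. In that case

$$
f_1+\kappa f_w=\frac{1-w}{\lambda-w}f_\lambda,\qquad\lambda=\frac{1+\kappa w}{1+\kappa},
$$

and $\lambda$ ranges over $(w,\lambda_+]$. Hence $\Theta(0)=(1-w)\min_\lambda\Psi(\lambda)/(\lambda-w)>0$.

For every dictionary, $h=\theta_0\Lambda_w$ is admissible in $\Theta(0)$. So $\mathrm{eff}_w(\Phi)\le\Theta(0)/D$.

Conversely, take an admissible $h$ with $\mathbb E_1h>0$ and use it as the only feature. Then $\Lambda_w=K_1h$ with $K_1>0$. For $\theta\ge0$, the inequality $\mathbb E_0e^{\theta h}\le1$ holds exactly when $\theta\le\theta_0K_1$. Thus $\theta_0K_1\ge1$, and $\mathrm{eff}_w(\{h\})\ge\mathbb E_1h/D$.

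**(b) Worst pair.** For $\lambda\ge1$, convexity gives $\Psi(\lambda)\ge\lambda D>(\lambda-w)D$. For $0<\lambda<1$, one has $\Psi(\lambda)\ge\eta(1-\lambda)D$, because

$$
J(x):=\eta(1+\lambda x)-\eta(1-\lambda)\,\eta(1+x)\ge0\qquad(x\ge-1).
$$

To see this, note that $J(-1)=J(0)=J'(0)=0$. The function

$$
(1+x)J''(x)=\frac{\lambda^2(1+x)}{1+\lambda x}-\eta(1-\lambda)
$$

is increasing, and it is non-negative at zero. So $J$ is concave on some $[-1,x_0]$ and convex on $[x_0,\infty)$, with $x_0\le0$. It is non-negative on the second interval by tangency at zero, and on the first by its endpoint values. With (a), this proves the lower bound in (b).

Two families of pairs show that the bound is sharp.

- Let $r=1-\delta$ outside a set of $f_0$-probability $\varepsilon$, and let $r$ be constant on that set. Then $\lambda_+=1/\delta$, $\Psi(\lambda_+)=\ln(1/\varepsilon)$, and $D\sim\delta\ln(1/\varepsilon)$ as $\varepsilon\downarrow0$. By (a), $\limsup\overline{\mathrm{eff}}_w\le(1-w)/(1-w\delta)$. Now let $\delta\downarrow0$.
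- Let $r=\delta$ on a set of $f_0$-probability $\varepsilon$, and let $r$ be constant outside it. For $\lambda\le1$, $\Psi(\lambda)=\varepsilon\,\eta(1-\lambda+\lambda\delta)+O(\varepsilon^2)$. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ gives $\Psi(\lambda)/D\to\eta(1-\lambda)$.

Finally, $\eta(1-\lambda)=\lambda+(1-\lambda)\ln(1-\lambda)\ge\lambda-1/e$, with equality at $\lambda=1-1/e$. For $w\ge1/e$ the infimum is therefore $1-w$. For $w<1/e$, the choice $\lambda=1-1/e$ bounds it by

$$
\frac{(1-w)(1-2/e)}{1-1/e-w},
$$

which increases strictly to $1-1/e$ as $w\uparrow1/e$.

**(c) Full efficiency.** By (a), $\overline{\mathrm{eff}}_{1/2}=1$ exactly when the line $(2\lambda-1)D$ supports the convex function $\Psi$ at $\lambda=1$. By monotone convergence, the left derivative of $\Psi$ there is $\mathbb E_0[(r-1)\ln r]=D+D'$.

If $\operatorname{ess\,inf}r>0$, then $\lambda_+>1$ and $\Psi$ is differentiable at one, so the condition is $D+D'=2D$. If $\operatorname{ess\,inf}r=0$, then one is the right endpoint of the range of $\lambda$, and the condition is $D+D'\le2D$. ∎
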